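\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amsthm,amssymb,fullpage,boxedminipage,hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\mnb}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Enc}{\mathsf{Enc}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{con}[thm]{Construction}

\begin{document}

\title{Quantum Lower Bounds for Sparse Eigenvalue Estimation,\\
Gibbs Sampling and Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
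\maketitle

\begin{abstract}
We prove that estimating the largest eigenvalue of an $s$-sparse $n\times n$ Hermitian matrix of norm at most one, to a small additive error $\eps$, takes $\sqrt n\,(\sqrt s/\eps)^{1-o(1)}$ quantum queries to its entries, provided $s\ge5$ and $n\ge s^3/\eps^2$. This matches known algorithms up to subpolynomial factors. For fixed $s\ge5$ it shows that the query complexity is $\min\{n,\sqrt n/\eps\}$ up to a factor $n^{o(1)}$, so no polynomial query speed-up remains at accuracy $n^{-1/2}$.

It follows that the $\sqrt n\beta$ cost of the Gibbs sampler in the semidefinite programming (SDP) algorithm of Brand\~ao and Svore is optimal up to a factor $n^{o(1)}$, for fixed $s\ge5$ and inverse temperature $\log n\ll\beta\ll\sqrt n$. It also follows that SDPs with just two constraints need $\sqrt n\,(\sqrt s\,Rr/\delta)^{1-o(1)}$ queries when $s\ge5$, $\delta\le R/200$ and $n\ge s^3(Rr/\delta)^2$. Here $R$ and $r$ bound the size of the primal and dual solutions and $\delta$ is the accuracy.

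The hard instances use Behrend's progression-free sets to turn Fourier coefficients of the input into eigenvalues of a sparse matrix, at almost no cost in dimension.
\end{abstract}

\section{Introduction}

Brand\~ao and Svore \cite{BS17} showed that a quantum computer can solve a semidefinite program by preparing Gibbs states of linear combinations of its input matrices. Their speed-up in the dimension $n$ comes from the sampler of Poulin and Wocjan \cite{PW09}, which they apply to sparse Hamiltonians. At constant sparsity it costs about $\sqrt n\beta$ queries, and the inverse temperature $\beta$ must grow as the desired accuracy improves. They proved that $\sqrt n$ queries are necessary at constant accuracy, and asked how far the dependence on the accuracy and on the size of the solution can be reduced.

The question already arises for the simplest SDP, which computes the largest eigenvalue of a sparse matrix. At error $\eps$ and constant sparsity the best algorithms use about $\sqrt n/\eps$ queries. Each of the two factors is necessary by itself, but it is not clear that their product is. A sparse oracle returns entries to full precision, so an eigenvalue shift of size $\eps$ cannot be hidden in one entry of size $\eps$. The standard remedy spreads the shift over $1/\eps$ entries, which then occupy $1/\eps$ dimensions. Searching among $n\eps$ such blocks costs only $\sqrt{n\eps}\cdot\eps^{-1}=\sqrt{n/\eps}$. This leaves room for an algorithm that is quadratically better in the accuracy.

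In this paper we show that there is no such algorithm. We construct matrices with nearly $n$ candidate eigenvalues, each of which costs nearly $1/\eps$ queries to check. For every fixed sparsity $s\ge5$ this settles the query complexity at all small accuracies, up to subpolynomial factors. For growing $s$ it does so when $n\ge s^3/\eps^2$.

\subsection{Semidefinite Programs}

We consider the primal and dual programs
\begin{align}
&\max\ \tr(CX) &&\text{subject to } \tr(A_jX)\le b_j\ \ (j\in[m]),\quad X\succeq0,\label{primal}\\
&\min\ b\cdot y &&\text{subject to } \textstyle\sum_j y_jA_j\succeq C,\quad y\ge0 .\label{dual}
\end{align}
The matrices are $n\times n$, Hermitian, of norm at most one, and $s$-sparse, meaning that each row has at most $s$ nonzero entries. As in \cite{BS17}, $A_1=I$, $b_1=R\ge\max_j|b_j|$, and some optimal dual solution has $\|y\|_1\le r$. For additive error $\delta$ we write $\gamma=Rr/\delta$.

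The algorithm of \cite{BS17} was improved in \cite{AGGW17,BKL19}, and then by van Apeldoorn and Gily\'en \cite{AG19} to $\tilde O((\sqrt m+\sqrt n\gamma)s\gamma^4)$ queries. The lower bound $\Omega(\sqrt n+\sqrt m)$ of \cite{BS17} has constant $s$ and $\gamma$. Ref.~\cite{AGGW17} gave lower bounds that grow with $\gamma$, using linear programs with many constraints. Diagonal matrices cannot answer the eigenvalue question, since their largest eigenvalue can be found exactly with $O(\sqrt n)$ queries \cite{DH96}.

The closest earlier results are the following. Arihara and Murao \cite{AM26} proved that Gibbs sampling takes $\tilde\Omega(\sqrt n\beta)$ uses of a \emph{block encoding}. Their Hamiltonians are diagonal, so they are easy given access to entries. Somma and de Wolf \cite{SW26} proved an optimal bound for estimating a ground energy from time evolution and a guiding state, and noted that it does not apply to sparse access. Patel \cite{Pat26} then obtained optimal sparse-access bounds in terms of $s$, $\eps$ and the overlap of the guiding state. The dimension is not a parameter of those bounds, and the hard instances grow with both $s$ and $1/\eps$. In terms of the dimension, the best sparse-access bound we know of is $\tilde\Omega(\sqrt{ns}+\sqrt{n/\eps})$, from search and from the block construction above.

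\subsection{Problem Statement}

\noindent\textit{Input Model}: An algorithm may ask, in superposition, for the position and the binary value of the $l$-th nonzero entry in a given row of a given matrix. In our instances the positions of the nonzero entries are known in advance. The lower bounds therefore hold for every usual variant of the position oracle, including the in-place one. Entries have $\mathrm{polylog}(n)$ bits.

\medskip
\noindent\textit{Output}: The main problem is to decide, with success probability $2/3$, whether a Hermitian matrix $H$ has $\lambda_{\max}(H)\le0$ or $\lambda_{\max}(H)\ge\eps$. We count only queries. We also treat the following outputs:
\begin{itemize}
\item One approximate copy of the Gibbs state $e^{\beta H}/\tr(e^{\beta H})$.
\item An estimate of the optimal value of Eq.~(\ref{primal}).
\item One copy of $X/\tr(X)$ for a nearly optimal $X$.
\end{itemize}

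\section{Results}

We first explain the ideas and describe the encoding behind the hard instances. We then state the lower bounds and compare them with known algorithms.

\subsection{Main Ideas}

The first idea lets many hidden signs share the same dimensions. We store $k$ signs as Fourier coefficients of a table $\phi$ with $\nu=k^{1+o(1)}$ entries. Between two Fourier bases, multiplication by $\phi$ has matrix elements $\hat\phi(a+a')/\sqrt\nu$. Restrict $a$ and $a'$ to lattice points on a sphere. The equation $a+a'=2a''$ then has only trivial solutions, so this matrix can be made diagonal, with the signs on its diagonal. The fast Fourier transform and Kitaev's clock construction \cite{KSV02} make everything sparse. The sphere is due to Behrend \cite{Beh46}, and its use to cut out a large diagonal goes back to Ruzsa and Szemer\'edi \cite{RS78}.

The second idea hides each sign from an algorithm that reads table entries to high precision. Frequencies outside the sumset of the sphere do not affect the matrix, so we fill them with Gaussian noise. The hyperplane tangent to the doubled sphere at a signal frequency contains many noise frequencies. We show that these can imitate the signal on any small set of entries, by a translation argument known from the theory of sparse exponential sums \cite{BE06,CP19}. The three-lines theorem turns this into a degree bound of nearly $\sqrt k$.

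The third idea prevents an algorithm from examining many signs at once by Fourier sampling, as in Forrelation \cite{Aar10}. We write each sign as a product of shares and distribute the shares among the tables along an expander. Expanders are used with parity in a similar way in \cite{Raz16,BN16}. Our analysis uses the duality between polynomials and indistinguishable distributions \cite{BIVW16}, in the manner of direct product theorems \cite{She12}. One round multiplies the degree by nearly $\sqrt k$, divides the eigenvalue gap by about $\sqrt k$, and multiplies the dimension by only $k^{o(1)}$. We iterate it, as Bun and Thaler \cite{BT17} iterate a different degree amplification. A last round pays in sparsity instead of in the gap.

\subsection{The Hard Instances}\label{sec:instances}

\noindent\textbf{Parameters:} The encoding has an \emph{order} $h\ge3$ and a \emph{precision} $\Lambda\ge4$, both integers. Let $M=2^h$ and $\Gamma=\mathbb Z_{4M}^h$, and put
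\begin{equation}\label{params}
\nu=|\Gamma|=2^{h^2+2h},\qquad k=2^{h^2-3h},\qquad L=\frac{\sqrt k}{2^9\ln(9\Lambda\nu)} .
\end{equation}
We only use parameters with $L\ge1$. The characters of $\Gamma$ are $\chi_\xi(t)=e^{2\pi i\,\xi\cdot t/(4M)}$, and $\hat\phi(\xi)=\nu^{-1/2}\sum_t\phi(t)\overline{\chi_\xi(t)}$.

\mnb{The Sphere:} The squared Euclidean length takes at most $hM^2$ values on $\{0,\dots,M-1\}^h$, and $k\le M^h/(hM^2)$. So this cube contains a set $\cS$ of $k$ points of equal length. Sums of two such points do not wrap around in $\Gamma$. By strict convexity,
\begin{equation}\label{behrend}
a,a',a''\in\cS,\quad a+a'=2a''\quad\Longrightarrow\quad a=a'=a''.
\end{equation}
The set of \emph{noise frequencies} is $\cG=\Gamma\setminus(\cS+\cS)$.

\mnb{Tables:} For $z\in\{\pm1\}^{\cS}$, the table of $z$ is the random function
\begin{equation}\label{table}
\phi=\frac1{\sqrt\nu}\Big(\sum_{a\in\cS}z_a\chi_{2a}+\sum_{\xi\in\cG}G_\xi\chi_\xi\Big),
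\end{equation}
where the real and imaginary parts of the $G_\xi$ are independent standard Gaussians. By Eq.~(\ref{behrend}),
\begin{equation}\label{hankel}
\hat\phi(a+a')=z_a\,\delta_{a,a'}\qquad(a,a'\in\cS).
\end{equation}
A table is \emph{good} if $|\phi|\le\Lambda$ and $|\hat\phi|\le\Lambda$ everywhere. If $z$ is uniform, the real and imaginary parts of each $\phi(t)$ are subgaussian with variance parameter $2$. The table then fails to be good with probability at most $5\nu e^{-\Lambda^2/8}$.

\mnb{Rounding:} Let $\pi_j=2^{-j-1}/(1-2^{-\Lambda})$ for $j\in[\Lambda]$, so that $\sum_j\pi_j=1/2$. We record $\phi(t)$ by the $2\Lambda$ signs $x_{t,j}$ for which
\begin{equation}\label{round}
\tilde\phi(t)=\sum_{j=1}^{\Lambda}\pi_j\,(x_{t,j}+i\,x_{t,\Lambda+j})
\end{equation}
is closest to $\phi(t)/(2\Lambda)$, breaking ties in a fixed way. The possible values form a regular grid in the square $[-\frac12,\frac12]^2$ that avoids $0$. For a good table,
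\begin{equation}\label{rounderr}
|\tilde\phi(t)-\phi(t)/(2\Lambda)|\le2^{1-\Lambda}.
\end{equation}

\begin{center}
\begin{boxedminipage}{\linewidth}
\begin{con}[One round of encoding]\label{con}\mbox{}
\begin{description}
\item[Input:] Signs $w\in\{\pm1\}^N$. Fixed partitions $\mathcal P_1,\dots,\mathcal P_\Lambda$ of $[N]$ into blocks of size $k$, each block identified with $\cS$.
\item[Output:] A random string $\Enc(w)$ of $2^{5h+1}\Lambda^2N$ signs.
\end{description}
\begin{enumerate}
\item Independently for each $v\in[N]$, choose \emph{shares} $z_{v,1},\dots,z_{v,\Lambda}\in\{\pm1\}$ uniformly subject to $\prod_iz_{v,i}=w_v$.
\item For each $i\in[\Lambda]$ and each block $B$ of $\mathcal P_i$, independently draw a table of $(z_{v,i})_{v\in B}$.
\item Output the signs recording all the tables.
\end{enumerate}
\end{con}
\end{boxedminipage}
\end{center}

For every $w$, the $k$ shares stored in any one table are uniform and independent.

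Throughout, $\mathcal E(x)=2^{c(\log_2x)^{2/3}}=x^{o(1)}$, where $c$ is a sufficiently large absolute constant. The main result, proved in Section~\ref{sec:main}, is the following.

\begin{thm}\label{main}
Let $s\ge5$, $0<\eps\le1/10$ and $n\ge s^3/\eps^2$. Deciding whether an $s$-sparse $n\times n$ Hermitian matrix $H$ with $\|H\|\le1/2$ has $\lambda_{\max}(H)\le0$ or $\lambda_{\max}(H)\ge\eps$ takes at least
\[
\frac{\sqrt{ns}}{\eps\;\mathcal E(s/\eps)}
\]
quantum queries. This holds even if the diagonal and the positions of the nonzero entries are known, and each row has at most $s-1$ nonzero off-diagonal entries.
\end{thm}

In Appendix~\ref{app} we deduce three consequences.

\begin{cor}\label{cor:eig}
For fixed $s\ge5$, large $n$ and every $0<\eps\le1/30$, estimating the largest eigenvalue of an $s$-sparse $n\times n$ Hermitian matrix of norm at most one to additive error $\eps$ takes at least $\min\{n,\sqrt n/\eps\}/\mathcal E(n)$ queries.
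\end{cor}

\begin{cor}\label{cor:gibbs}
Let $s\ge5$, $\beta\ge40\ln(10n)$ and $n\ge s^3\beta^2$. Preparing $e^{\beta H}/\tr(e^{\beta H})$ to error $1/4$ in trace norm, for $s$-sparse $n\times n$ Hermitian $H$ with $\|H\|\le1$, takes at least
\[
\frac{\sqrt{ns}\,\beta}{\mathcal E(s\beta)\,\ln n}
\]
queries. So does sampling from its diagonal to total variation distance $1/8$.
\end{cor}

\begin{cor}\label{cor:sdp}
Let $s\ge5$, $R,r\ge1$, $0<\delta\le R/200$, $\gamma=Rr/\delta$ and $n\ge s^3\gamma^2$. Estimating the value of Eq.~(\ref{primal}) to additive error $\delta$ takes at least
\[
\frac{\sqrt{ns}\,\gamma}{\mathcal E(s\gamma)}
\]
queries, even for $m=2$. If $r=1$ the bound holds for $m=1$, and in that case it also holds for producing one copy of $X/\tr(X)$ with $X$ feasible and within $\delta$ of optimal.
\end{cor}

\subsection{Upper Bounds}

With an in-place position oracle, $\tilde O(\sqrt s)$ queries suffice to simulate an $s$-sparse $H$ with $\|H\|\le1$ for unit time, or to block-encode it with constant normalization \cite{LW26,BHK26}. These results sharpen one of Low \cite{Low19}. The largest eigenvalue can be estimated with $\tilde O(\sqrt n/\eps)$ such simulations \cite{AGGW17}, and the Gibbs state prepared with $\tilde O(\sqrt n\beta)$ uses of the block encoding \cite{AG19}. So Theorem~\ref{main} and Corollary~\ref{cor:gibbs} are tight up to the factor $\mathcal E$ and logarithms. Corollary~\ref{cor:eig} is also tight in this sense, since $O(n)$ queries read the whole matrix.

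The bound on estimating the value in Corollary~\ref{cor:sdp} is tight for $m\le2$. For $m=2$ the value is the minimum over $0\le y\le r$ of the convex function
\[
b_2y+R\max\{0,\lambda_{\max}(C-yA_2)\}.
\]
Ternary search finds it from $O(\log\gamma)$ evaluations to error $O(\delta/\log\gamma)$, each costing $\tilde O(\sqrt{ns}\,\gamma)$ queries.

\subsection{Discussion and Open Questions}

The framework of \cite{BS17} accepts any Gibbs sampler. Corollary~\ref{cor:gibbs} shows that, in its range of parameters, no sampler for general sparse Hamiltonians can have a smaller exponent of $n$, $s$ or $\beta$ than the known ones. Larger speed-ups must use more about the Hamiltonian than its sparsity. Some lower limit on $\beta$ is needed here, because for $\beta\ll\log n$ postselection prepares the Gibbs state with $\sqrt s\,n^{o(1)}$ queries.

We leave the following questions open.
\begin{itemize}
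\item What is the complexity for large $s$ when $n<s^3/\eps^2$? Our bound is not tight there in general. In particular, do dense matrices need nearly $n^2$ queries at accuracy $1/n$?
\item Can $\mathcal E$ be replaced by a polylogarithm? Part of the loss comes from the density of Behrend's set, so this may need a different encoding.
\item Our instances have at most two constraints. Can they be combined with instances having many constraints to give a larger exponent of $\gamma$?
\end{itemize}

\section{Analysis of the Encoding}

All polynomials in this section are real multilinear polynomials in signs. A polynomial is \emph{bounded} if its absolute value is at most one on the whole cube. We show that a round of encoding divides the degree of a bounded polynomial by $L$.

\subsection{Hiding One Sign}

We begin by showing that the noise frequencies can imitate a signal frequency on any small set.

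\begin{lem}\label{interp}
For $a\in\cS$ and $D\subseteq\Gamma$ with $|D|\le k/2$, there is $\theta\in\mathbb C^{\cG}$ with $\|\theta\|^2\le2|D|/k$ such that $\sum_{\xi\in\cG}\theta_\xi\chi_\xi(t)=\chi_{2a}(t)$ for all $t\in D$.
\end{lem}

\begin{proof}
The inner product $u\cdot a$ takes at most $hM^2$ values for $u\in\{0,\dots,M-1\}^h$. It is therefore constant on some set $B$ of $k$ such points.

For distinct $u,u_0\in B$, the integer vector $2a+u-u_0$ has squared length $4|a|^2+|u-u_0|^2$. It is thus longer than every $a'+a''$ with $a',a''\in\cS$. Its coordinates differ from those of $a'+a''$ by less than $4M$, so the two vectors are also different in $\Gamma$. Hence $2a+u-u_0\in\cG$. For fixed $u_0$ these frequencies are distinct.

Let $\Pi$ be the orthogonal projector in $\mathbb C^B$ onto the orthogonal complement of the kernel of the matrix $(\chi_u(t))_{t\in D,\,u\in B}$. Since $\tr\Pi\le|D|$, some $u_0\in B$ has $\alpha:=\Pi_{u_0u_0}\le|D|/k\le1/2$. Multiplying the matrix on the right by $\Pi$ does not change it, so on $D$ we have $\chi_{u_0}=\sum_u\Pi_{uu_0}\chi_u$. Equivalently,
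\[
\chi_{u_0}=\sum_{u\ne u_0}\frac{\Pi_{uu_0}}{1-\alpha}\,\chi_u\qquad\text{on }D.
\]
The squared norm of these coefficients is $(\alpha-\alpha^2)/(1-\alpha)^2\le2\alpha$. Multiplying both sides by $\chi_{2a-u_0}$ gives the claim.
\end{proof}

\begin{lem}\label{onesign}
Fix $a\in\cS$ and all signs $z_{a'}$ with $a'\ne a$. Let $\mu^\pm$ be the distribution of the recorded table when $z_a=\pm1$. Then
\[
\tfrac12(\mu^+-\mu^-)=\sigma+\omega
\]
for signed measures with $\|\sigma\|_1\le2^{-7}$ and $\|\omega\|_1\le2$, where $\omega$ annihilates all polynomials of degree at most $L$.
\end{lem}

\begin{proof}
By linear programming duality, it suffices to show that $\frac12|\E_{\mu^+}p-\E_{\mu^-}p|\le2^{-7}$ for every bounded $p$ of degree at most $L$. The bound on $\omega$ then follows from the triangle inequality.

Replace $z_a$ in Eq.~(\ref{table}) by a real number $\zeta$, and let $F(\zeta)$ be the expectation of $p$ on the recorded table. The rounding is defined for every table, so $|F|\le1$ on the real line.

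We now extend $F$ to complex $\zeta$. A monomial of $p$ depends only on the values of $\phi$ on a set $D$ with $|D|\le L\le k/2$. Take $\theta$ from Lemma~\ref{interp}, and let $\psi(G)\in\{\pm1\}$ be the value of the monomial when $\zeta=0$ and the noise is $G$. Its value for general real $\zeta$ is $\psi(G+\zeta\theta)$. Shifting the Gaussian gives
\[
\E\,\psi(G+\zeta\theta)=\E\Big[\psi(G)\exp\big(\zeta\re\langle\theta,G\rangle-\zeta^2\|\theta\|^2/2\big)\Big].
\]
The right side is an entire function of $\zeta$. Its modulus is at most
\[
\exp\big((\im\zeta)^2\|\theta\|^2/2\big)\le\exp\big(L(\im\zeta)^2/k\big).
\]
There are at most $(3\Lambda\nu)^L$ monomials, and their coefficients are at most one in absolute value. So $F$ extends to an entire function with $|F(\zeta)|\le(9\Lambda\nu)^L$ on the strip $|\im\zeta|\le\sqrt k$.

Apply the three-lines theorem to each half of this strip. With the value of $L$ in Eq.~(\ref{params}), it gives
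\[
|F(\zeta)|\le(9\Lambda\nu)^{L|\im\zeta|/\sqrt k}=\exp\big(2^{-9}|\im\zeta|\big)\qquad(|\im\zeta|\le\sqrt k).
\]
As $L\ge1$, we have $\sqrt k\ge2^9$. Cauchy's estimate on discs of radius $2^9$ shows that $|F'|\le e\,2^{-9}<2^{-7}$ on the real line. Hence $\frac12|F(1)-F(-1)|\le2^{-7}$.
\end{proof}

\subsection{Hiding Many Signs}

For $V\subseteq[N]$, let $\tau(V)$ be the number of tables that hold a share of some $v\in V$.

\begin{lem}\label{expander}
If $N$ is a multiple of $32k$ and $N\le2^{\Lambda/2}$, the partitions can be chosen so that $\tau(V)\ge\Lambda|V|/2$ whenever $|V|\le N/(32k)$.
\end{lem}

\begin{proof}
Choose the partitions uniformly and independently. Fix $V$ of size $j$ with $1\le j\le N/(32k)$, and reveal the blocks of its elements one at a time in each partition. Given the past, an element falls in a block already met with probability at most $jk/(N-j)\le1/16$. The probability that this happens in more than half of the $\Lambda j$ steps is at most $2^{\Lambda j}16^{-\Lambda j/2}=2^{-\Lambda j}$. A union bound finishes the proof, since $\sum_{j\ge1}(N2^{-\Lambda})^j<1$.
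\end{proof}

From now on Construction~\ref{con} uses these partitions.

\begin{lem}\label{lift}
Let $N$ be as in Lemma~\ref{expander}, and let $p$ be a bounded polynomial of degree at most $\Delta\le N/(32k)$ in the output signs. There is a bounded polynomial $p'$ of degree at most $\Delta/L$ such that
\[
|\E\,p(\Enc(w))-p'(w)|\le2^{2-\Lambda/2}\qquad\text{for all }w\in\{\pm1\}^N.
\]
\end{lem}

\begin{proof}
Let $P(w)=\E\,p(\Enc(w))$. If $w$ is uniform then so are the shares $z$. The coefficient of $\prod_{v\in V}w_v$ in $P$ is therefore
\[
\hat P(V)=\E_z\Big[\E(p\mid z)\prod_{v\in V}\prod_{i=1}^\Lambda z_{v,i}\Big].
\]
Let $\tau=\tau(V)$. In each of the $\tau$ tables met by $V$, select one share of an element of $V$, and condition on all the unselected shares. Up to sign, the conditional expectation is the integral of $p$ against a product measure. This measure has a factor $\frac12(\mu^+-\mu^-)$ for each of the $\tau$ tables, and a probability measure for each other table.

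Suppose first that $|V|>N/(32k)$. Lemma~\ref{expander}, applied to a subset of $V$, gives $\tau>\Delta$. Every monomial of $p$ then misses one of the $\tau$ tables. Since $\mu^+-\mu^-$ has total mass zero, $\hat P(V)=0$.

Next suppose that $\Delta/L<|V|\le N/(32k)$. Then $\tau\ge\Lambda|V|/2>2\Delta/L$. Split each of the $\tau$ factors as $\sigma+\omega$ by Lemma~\ref{onesign}, and expand the product into $2^\tau$ terms. A term annihilates a monomial unless the monomial has degree more than $L$ in every table carrying an $\omega$. So only terms with at most $\tau/2$ factors $\omega$ contribute. Each has total variation norm at most $2^{\tau/2}2^{-7\tau/2}$. Therefore
\[
|\hat P(V)|\le4^{-\tau}\le2^{-\Lambda|V|}.
\]

The part of $P$ of degree more than $\Delta/L$ thus has supremum norm at most $\sum_{j\ge1}(N2^{-\Lambda})^j\le\vartheta$, where $\vartheta=2^{1-\Lambda/2}$. Remove this part and divide by $1+\vartheta$ to obtain $p'$.
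\end{proof}

\section{Implementing the Encoding by a Sparse Matrix}

We now show that the sign of the smallest eigenvalue can be preserved through a round of encoding, with little growth in dimension.

\begin{dfn}
A \emph{network} on $N$ signs is a family of Hermitian matrices
\[
K(w)=K_0-\sum_{v=1}^Nw_v\big(\ket{\mathsf p_v}\bra{\mathsf q_v}+\ket{\mathsf q_v}\bra{\mathsf p_v}\big),\qquad w\in\{\pm1\}^N,
\]
where the $\{\mathsf p_v,\mathsf q_v\}$ are distinct two-element sets of indices at which $K_0$ vanishes. The diagonal entries must lie in $[0,8]$. Each row must have at most four nonzero off-diagonal entries, each of modulus at most one.
\end{dfn}

A network is $5$-sparse and has norm at most $12$. For a vector $u$, put $\mathsf Pu=(u_{\mathsf p_v})_v$ and $\mathsf Qu=(u_{\mathsf q_v})_v$. Then
\begin{equation}\label{form}
\langle u,K(w)u\rangle=\langle u,K_0u\rangle-2\re\langle\mathsf Qu,\diag(w)\mathsf Pu\rangle,\qquad \|\mathsf Pu\|^2+\|\mathsf Qu\|^2\le4\|u\|^2.
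\end{equation}
We say that a Hermitian matrix $K'$ \emph{$(g,g')$-simulates} $K$ if
\[
K\succeq0\ \Rightarrow\ K'\succeq0\qquad\text{and}\qquad\lambda_{\min}(K)\le-g\ \Rightarrow\ \lambda_{\min}(K')\le-g'.
\]

We use the identity behind the clock construction. For unitaries $U_1,\dots,U_T$ and fixed vectors $u_0,u_T$,
\begin{equation}\label{chain}
\min_{u_1,\dots,u_{T-1}}\ \sum_{j=1}^T\|u_j-U_ju_{j-1}\|^2=\frac1T\|u_T-U_T\cdots U_1u_0\|^2,
\end{equation}
and the minimizer has $\|u_j\|\le\max\{\|u_0\|,\|u_T\|\}$. Indeed, a change of basis at each step reduces to $U_j=I$, where the minimizer interpolates linearly.

A \emph{sign circuit} of width $J$ and depth $T\ge3$ is a product $W(x)=U_T\cdots U_1$ of $J\times J$ unitaries with $U_1=U_T=I$. Each factor is either a fixed unitary with at most two nonzero entries in each row and column, or a diagonal matrix of signs from $x$. Each sign of $x$ occurs exactly once. We write $\iota$ for the inclusion of $\mathbb C^N$ as a fixed set of $N$ coordinates of $\mathbb C^J$.

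\begin{lem}\label{subst}
Let $K$ be a network on $N$ signs, let $W(x)$ be a sign circuit of width $J\ge N$ and depth $T$, and let $0<\eta,g\le1$. There is a network $K'$ on the signs $x$, with at most $TJ$ additional dimensions, such that $K'(x)$ $(g,\eta g/(8T^2))$-simulates $K(w)$ whenever
\[
\|\iota^\dagger W(x)\iota-\eta\diag(w)\|\le\eta g/16.
\]
\end{lem}

\begin{proof}
Add vectors of variables $u_1,\dots,u_{T-1}\in\mathbb C^J$, and abbreviate $u_0=\iota\mathsf Pu$ and $u_T=\iota\mathsf Qu$. Let $K'(x)$ be the matrix of the quadratic form
\[
\frac\eta T\Big\langle u,\Big(K_0+\frac g4I\Big)u\Big\rangle+\sum_{j=1}^T\|u_j-U_ju_{j-1}\|^2-\frac{\|u_0\|^2+\|u_T\|^2}{T}.
\]

We check that this is a network. A new row has diagonal entry $2$ and at most two entries towards each neighbouring layer. In an old row, each sign entry is replaced by one entry $-1$, because $U_1=U_T=I$. The other off-diagonal entries shrink, and the diagonal entry lies between $0$ and $(8+\frac14)/3+4<8$. Each sign of $x$ appears, negated, at one pair of new indices.

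By Eqs.~(\ref{form}) and (\ref{chain}), the minimum of the form over the new variables is
\[
\frac\eta T\Big(\langle u,K(w)u\rangle+\frac g4\|u\|^2+e\Big),\qquad |e|\le\frac g8\|u_0\|\,\|u_T\|\le\frac g4\|u\|^2.
\]
This is nonnegative if $K(w)\succeq0$. If $u$ is a unit vector with $\langle u,K(w)u\rangle\le-g$, it is at most $-\eta g/(2T)$. In that case the minimizing vector has squared norm at most $1+4(T-1)\le4T$.
\end{proof}

Step 1 of Construction~\ref{con} is implemented by the circuit $\prod_{i}\diag(z_{1,i},\dots,z_{N,i})=\diag(w)$, with an identity added at each end. This has width $N$, depth $\Lambda+2$ and $\eta=1$. So Lemma~\ref{subst} gives a network on the $N\Lambda$ shares.

We give two implementations of Steps 2 and 3. Both use the radix-two fast Fourier transform, which writes the Fourier transform on $\Gamma$ as a product of $\log_2\nu$ unitaries with at most two nonzero entries per row and column. The first implementation keeps the sparsity constant.

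\begin{lem}\label{fourier}
There is a sign circuit $W(x)$ in the $2\Lambda\nu$ signs recording a table, of width $2\Lambda\nu$ and depth $O(\Lambda+\log\nu)$, such that for every good table of $z$,
\[
\Big\|\iota^\dagger W(x)\iota-\frac{\diag(z)}{2\Lambda\sqrt\nu}\Big\|\le2^{1-\Lambda}.
\]
\end{lem}

\begin{proof}
Work in $\mathbb C^\Gamma\otimes\mathbb C^{2\Lambda}$ with $\iota\ket a=\ket a\ket1$. Let $\Phi_\pm\ket a=\chi_{\pm a}/\sqrt\nu$. Let $O_1$ and $O_2$ send $\ket1$ to
\[
\sum_j\sqrt{\pi_j}\,(\ket j+i\ket{\Lambda+j})\qquad\text{and}\qquad\sum_j\sqrt{\pi_j}\,(\ket j+\ket{\Lambda+j}),
\]
respectively. Each can be taken to be a product of $2\Lambda-1$ two-level unitaries. Put
\[
W(x)=(\Phi_+\otimes O_2)^\dagger\,\diag(x)\,(\Phi_-\otimes O_1),
\]
with an identity added at each end. By Eq.~(\ref{round}), $\iota^\dagger W(x)\iota$ is the $\cS\times\cS$ submatrix of $\Phi_+^\dagger\diag(\tilde\phi)\Phi_-$. By Eq.~(\ref{rounderr}), replacing $\tilde\phi$ by $\phi/(2\Lambda)$ changes this by at most $2^{1-\Lambda}$ in norm. After the replacement the $(a',a)$ entry is $\hat\phi(a+a')/(2\Lambda\sqrt\nu)$. Now apply Eq.~(\ref{hankel}).
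\end{proof}

The direct sum of these circuits over all tables can be used in Lemma~\ref{subst}, with $\eta=1/(2\Lambda\sqrt\nu)$.

The second implementation avoids the factor $1/\sqrt\nu$ by making each table a dense circulant block.

\begin{lem}\label{circ}
Let $K$ be a network on $N$ signs $z$, which are stored in $N/k$ tables recorded by $x$. Let $T=1+\log_2\nu$. There is a family of Hermitian matrices $K'(x)$, with $2T\nu N/k$ additional dimensions, having the following properties.
\begin{enumerate}
\item The diagonal and the nonzero positions are fixed. Each row has at most $\nu+2$ nonzero off-diagonal entries, and each entry depends on at most $2\Lambda$ signs.
\item If all tables are good, $K'(x)$ is within $\sqrt\nu\,2^{1-\Lambda}$ in norm of a matrix $K^*$ with $\|K^*\|\le13$ that $(g,g/(34\Lambda T^2))$-simulates $K(z)$ for every $g>0$.
\end{enumerate}
\end{lem}

\begin{proof}
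Use one copy of $\mathbb C^\Gamma$ for each table. Let $\iota$ send the coordinate of $z_a$ to $\ket{2a}$ in its copy. Write the direct sum of the Fourier transforms $\Phi_+$ as $U_T\cdots U_1$ with $U_1=I$. Let $Y$ be the direct sum of the circulant matrices with $(t,t')$ entry $\tilde\phi(t-t')/\sqrt\nu$.

Add variables $u_1,\dots,u_T,u'_1,\dots,u'_T$, and abbreviate $u_0=\iota\mathsf Pu$, $u'_0=\iota\mathsf Qu$ and $\eta=1/(2\Lambda)$. Let $K'(x)$ be the matrix of
\begin{multline*}
\frac{\eta}{T(1-\eta^2)}\Big(\langle u,K_0u\rangle+\eta\|u_0\|^2+\eta\|u_0'\|^2\Big)\\
+\sum_{j=1}^T\Big(\|u_j-U_ju_{j-1}\|^2+\|u'_j-U_ju'_{j-1}\|^2\Big)-\frac2T\re\langle u'_T,Yu_T\rangle .
\end{multline*}
Without the last term, this matrix obeys the entry bounds of a network, as in Lemma~\ref{subst}. A row in a final layer has at most two entries towards the previous layer and $\nu$ entries from $Y$. This proves Property 1.

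Define $Y^*$ and $K^*$ by using $\eta\phi$ in place of $\tilde\phi$. Eq.~(\ref{rounderr}) gives $\|K'(x)-K^*\|\le\sqrt\nu\,2^{1-\Lambda}$. The character $\chi_\xi$ is an eigenvector of $Y^*$ with eigenvalue $\eta\hat\phi(\xi)$. So $\|Y^*\|\le1/2$ and $\|K^*\|\le13$.

Minimize the form of $K^*$ over the intermediate layers using Eq.~(\ref{chain}), and expand $u_T$ and $u_T'$ in normalized characters. The second line of the form becomes $1/T$ times a sum of separate terms, one for each table and frequency. Write $y,y'$ for the two coefficients at a frequency $\xi$.

If $\xi\notin\{2a:a\in\cS\}$, the term is $|y|^2+|y'|^2-2\re(\overline{y'}\,\eta\hat\phi(\xi)\,y)$. Its minimum is $0$, attained at $y=y'=0$.

If $\xi=2a$, let $\alpha,\alpha'$ be the corresponding coordinates of $u_0,u_0'$. Put $y_\pm=(y\pm z_ay')/\sqrt2$ and $\alpha_\pm=(\alpha\pm z_a\alpha')/\sqrt2$. The term is
\[
|y-\alpha|^2+|y'-\alpha'|^2-2\eta z_a\re(\overline{y'}y)=\sum_\pm\Big(|y_\pm-\alpha_\pm|^2\mp\eta|y_\pm|^2\Big).
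\]
It is minimized at $y_\pm=\alpha_\pm/(1\mp\eta)$, where it equals
\[
-\frac\eta{1-\eta^2}\Big(2z_a\re(\overline{\alpha'}\alpha)+\eta|\alpha|^2+\eta|\alpha'|^2\Big).
\]

By Eq.~(\ref{form}), the minimum over all the new variables is therefore exactly $\frac{\eta}{T(1-\eta^2)}\langle u,K(z)u\rangle$. At the minimizer, $\|u_j\|^2+\|u_j'\|^2\le4(\|u_0\|^2+\|u_0'\|^2)\le16\|u\|^2$ for all $j$. The whole vector has squared norm at most $17T\|u\|^2$, which gives Property 2.
\end{proof}

\section{The Lower Bound: Correctness and Complexity}\label{sec:main}

Let $Q(f)$ denote the bounded-error quantum query complexity of a partial Boolean function $f$. We use three known facts.
\begin{itemize}
\item Deciding whether one or none of $t$ items is marked takes $\Omega(\sqrt t)$ queries \cite{BBBV97}.
\item The acceptance probability of a $q$-query algorithm is a polynomial of degree at most $2q$, with values in $[0,1]$ on all inputs \cite{BBC01}.
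\item For every partial Boolean $f$, the OR of $t$ independent instances of $f$ takes $\Omega(\sqrt t\,Q(f))$ queries \cite{HLS07,LMR11}.
\end{itemize}

\begin{thm*}[Theorem~\ref{main}, restated]
For $s\ge5$, $0<\eps\le1/10$ and $n\ge s^3/\eps^2$, distinguishing $\lambda_{\max}(H)\le0$ from $\lambda_{\max}(H)\ge\eps$ takes at least $\sqrt{ns}/(\eps\,\mathcal E(s/\eps))$ queries. This holds for $n\times n$ Hermitian $H$ with $\|H\|\le1/2$, known diagonal, and at most $s-1$ nonzero off-diagonal entries per row in known positions.
\end{thm*}

\begin{proof}
Let
\[
d=\big\lceil(\log_2(s/\eps))^{1/3}\big\rceil,\qquad\Lambda=d^4,\qquad\ell=\Big\lfloor\frac{2\log_2(1/\eps)}{d^2}\Big\rfloor-c_1,
\]
where $c_1$ is an integer constant chosen below. Note that $\ell\le2d$. We must prove a lower bound of $2^{-O(d^2)}\sqrt{ns}/\eps$.

\medskip\noindent\textit{Low Accuracy:} If $\ell<0$, or if $d$ is below any given constant, then $1/\eps=2^{O(d^2)}$ and it suffices to prove $\Omega(\sqrt{ns})$. Take $\lfloor n/s\rfloor$ diagonal blocks of size $s$, with every entry equal to a fixed positive dyadic number at most $1/(32s)$, and subtract $I/16$. The largest eigenvalue is negative. Adding $1/4$ to one symmetric pair of off-diagonal entries in a block raises it to at least $3/16$. Both matrices have norm below $1/2$, and telling them apart is a search among $\Omega(ns)$ pairs. We may now assume that $\ell\ge0$ and that $d$ is large.

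\medskip\noindent\textit{The Instances:} Let $N_0$ be the largest power of two not exceeding $2^{-c_2d^2}s^3/\eps^2$, where $c_2$ is another constant. Start from the network
\[
K(w)=\bigoplus_{v=1}^{N_0}\begin{pmatrix}1&-w_v&1\\-w_v&1&-1\\1&-1&1\end{pmatrix}.
\]
A block is positive semidefinite if $w_v=1$ and has eigenvalue $-1$ if $w_v=-1$. So the initial gap is $g=1$.

Apply $\ell$ rounds of Construction~\ref{con} with order $h=d$, each to the output of the previous one. Implement each round by two uses of Lemma~\ref{subst}, first for the shares and then with the circuits of Lemma~\ref{fourier}. One round multiplies the number of signs by $2^{O(d)}$. It adds $O(\Lambda)$ dimensions per output sign, and it multiplies the gap by $2^{-d^2/2-O(d)}$. Its parameter $L$ is $2^{d^2/2-O(d)}\ge1$.

If $s>2^{2d^2}$, apply one more round, whose order is the largest $h$ with $2^{h^2+2h}\le s-3$. Implement its shares by Lemma~\ref{subst} and its tables by Lemma~\ref{circ}. Here $d\le h\le d^{3/2}$. So the parameters $k',L'$ of this round satisfy
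\begin{equation}\label{lastround}
k'\le s,\qquad L'\ge\max\{1,\ 2^{-O(d^2)}\sqrt s\}.
\end{equation}
It multiplies the dimension by $2^{O(d^2)}$ and the gap by $d^{-O(1)}$. If $s\le2^{2d^2}$, omit this round and put $k'=L'=1$. Eq.~(\ref{lastround}) still holds.

The final gap $g$ is at least $2^{-\ell d^2/2-O(d^2)}$, and the final dimension $n_0$ is at most $2^{O(d^2)}N_0$. The implied constants here do not depend on $c_1$ or $c_2$. Choose $c_1$ and $c_2$ so that
\[
g\ge80\eps,\qquad n_0\le s^3/\eps^2.
\]

We check the hypotheses of the lemmas. All numbers of signs, all table sizes and all inverse gaps are $2^{O(d^3)}$, whereas $\Lambda=d^4$. For large $d$, the condition $N\le2^{\Lambda/2}$ therefore holds in every round. For good tables, so does the error condition of Lemma~\ref{subst}, and the error in Lemma~\ref{circ} is at most $g/8$. Also $N_0\ge s\,2^{2(d-1)^3-O(d^2)}$, so $N_0$ is a multiple of both $32k$ and $32k'$. Each later number of signs is a multiple of $N_0$.

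\medskip\noindent\textit{Correctness:} Let $x$ be the final string and $K'(x)$ the final matrix. Let $H(x)$ be $-(K'(x)+gI/4)/40$, with entries rounded to $O(\Lambda)$ bits so that no nonzero entry vanishes and the error in norm is at most $g/320$. This family has the required diagonal and nonzero pattern. Each of its entries depends on at most $2\Lambda$ signs of $x$.

For every initial $w$, all tables are good except with probability $2^{O(d^3)}e^{-\Lambda^2/8}=o(1)$. If they are, then $\|H(x)\|\le1/2$ and
\begin{align*}
w=(1,\dots,1)\quad&\Longrightarrow\quad\lambda_{\max}(H(x))\le0,\\
w\ne(1,\dots,1)\quad&\Longrightarrow\quad\lambda_{\max}(H(x))\ge g/80\ge\eps.
\end{align*}
Define a partial function $f$ on the strings with $\|H(x)\|\le1/2$. Set $f(x)=0$ if $\lambda_{\max}(H(x))\le0$, and $f(x)=1$ if $\lambda_{\max}(H(x))\ge\eps$.

\medskip\noindent\textit{Query Analysis:} Since $L^\ell\ge2^{-O(d^2)}/\eps$, Eq.~(\ref{lastround}) gives
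\[
\Delta:=\min\Big\{\frac14\sqrt{N_0}\,L^\ell L',\ \frac{N_0}{32\max\{k,k'\}}\Big\}\ \ge\ 2^{-O(d^2)}\,\frac{s^2}{\eps^2}.
\]
Suppose that $Q(f)\le\Delta/2$, and let $p$ be the acceptance probability of an optimal algorithm. Apply Lemma~\ref{lift} to each round, from the last to the first. We obtain a bounded polynomial $p_0$ in $N_0$ signs, of degree at most $\sqrt{N_0}/4$. For every $w$, the value $p_0(w)$ is within $(\ell+1)2^{2-\Lambda/2}=o(1)$ of the expectation of $p$ on the final encoding of $w$. Thus $p_0(1,\dots,1)\le1/3+o(1)$, while $p_0\ge2/3-o(1)$ at every string with exactly one $-1$.

We finish as in \cite{NS94}. Let $q(t)$ be the expectation of $p_0$ when each sign is independently $-1$ with probability $t$. This is a polynomial of degree at most $\sqrt{N_0}/4$, with $|q|\le1$ on $[0,1]$. Markov's inequality for polynomials gives $|q'(0)|\le2(\sqrt{N_0}/4)^2=N_0/8$. But the values of $p_0$ above give $q'(0)\ge(1/3-o(1))N_0$, a contradiction. Hence $Q(f)>\Delta/2$.

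Finally, take the direct sum of $\lfloor n/n_0\rfloor\ge n\eps^2/(2s^3)$ matrices $H(x^{(i)})$, padded with zeros to dimension $n$. Deciding its largest eigenvalue computes the OR of the values $f(x^{(i)})$. One matrix query can be simulated by $O(\Lambda)$ queries to the signs. The number of matrix queries is therefore
\[
\Omega\Big(\frac{\eps\sqrt n}{s^{3/2}}\cdot\frac{\Delta}{\Lambda}\Big)\ \ge\ 2^{-O(d^2)}\,\frac{\sqrt{ns}}{\eps}.\qedhere
\]
\end{proof}

\appendix

\section{Reductions from the Eigenvalue Problem}\label{app}

In each proof $H$ is an instance of Theorem~\ref{main}. We absorb constant factors into $\mathcal E$, and we suppress the rounding of known constants to $O(\log n)$ bits.

\begin{proof}[Proof of Corollary~\ref{cor:eig}]
Apply Theorem~\ref{main} with sparsity $5$ and gap $\max\{3\eps,12/\sqrt n\}$. For large $n$ this satisfies the hypotheses, and an estimate to error $\eps$ decides the problem.
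\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gibbs}]
Choose a power of two $\eps$ with $2\ln(10n)\le\beta\eps\le4\ln(10n)$. Then $\eps\le1/10$ and $n-1\ge s^3/\eps^2$. Take $H$ of dimension $n-1$ and append one basis state of energy $\eps/2$. If $\lambda_{\max}(H)\le0$, this state has Gibbs weight at least $10/11$. If $\lambda_{\max}(H)\ge\eps$, it has weight at most $1/(10n)$. One sample from the diagonal, with total variation error $1/8$, therefore decides the problem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sdp}]
Let $\eps=3/\gamma$, and consider Eq.~(\ref{primal}) with
\[
C=r\eps I=\frac{3\delta}{R}I,\qquad A_2=\eps I-H,\qquad b_2=0.
\]
These matrices are $s$-sparse and have norm at most one.

Suppose $\lambda_{\max}(H)\ge\eps$. Then $R$ times the projector onto a top eigenvector is feasible and has value $3\delta$. The dual solution $y=(r\eps,0)$ has the same value. Suppose instead $\lambda_{\max}(H)\le0$. Then $A_2\succeq\eps I$, so only $X=0$ is feasible. The dual solution $y=(0,r)$ has value $0$. In both cases $\|y\|_1\le r$, and an estimate to error $\delta$ separates the cases.

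For $r=1$ we may use the trace constraint alone, with $C=H$. The value is $R\max\{0,\lambda_{\max}(H)\}$, which is either $0$ or at least $3\delta$. The optimal dual variable is at most one.

For the last claim, let $\eps=20\delta/R$, take $H$ of dimension $n-1$, and let $C=H\oplus(\eps/2)$. If $X$ is feasible and within $\delta$ of optimal, then $\rho=X/\tr(X)$ satisfies $\tr(C\rho)\ge\lambda_{\max}(C)-\eps/20$. The weight of $\rho$ on the last basis state is then at least $9/10$ if $\lambda_{\max}(H)\le0$, and at most $1/10$ if $\lambda_{\max}(H)\ge\eps$. Measuring one copy of $\rho$ decides the problem.
\end{proof}

\end{document}
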